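# On the Learnability of Out-of-distribution Detection in the Separate Space: A Short Proof

Claude

*Autonomous unpublished manuscript*

## Abstract

*Out-of-distribution* (OOD) detection asks a classifier trained only on *in-distribution* (ID) data to recognize inputs from unseen classes. Fang, Li, Liu, Han and Lu (2024) studied the case where the ID and OOD supports are disjoint. They proved that ReLU networks can learn this task, under risk and under AUC, if and only if the feature space is finite. This paper gives a short proof that invokes no result from learning theory or approximation theory. First, we obtain impossibility under both metrics from one symmetry: swapping an ID test point with an OOD point. Then, we learn on a finite feature space by rejecting every unseen point. Lastly, we realize this rule by a network, using a triangular linear system. The argument also shows that the theorem's conditions on the loss and on the ranking space are unnecessary.

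## 1 Introduction

A deployed classifier may meet inputs whose classes never occurred in training. OOD detection requires it to reject these inputs and to classify the rest. Performance is usually measured by the risk of a classifier or by the AUC of a ranking function.

Fang et al. (2024), cited below as [F], developed a PAC theory for both metrics, extending Fang et al. (2022). Overlap between ID and OOD data obstructs learning, so the central case is the *separate space*, in which the two supports are disjoint. The result singled out in their introduction is a dichotomy for fully-connected neural networks (FCNNs): some architecture is learnable in the separate space exactly when the feature space is finite. It consists of the first two theorems of [F, §6.2], one for each metric, and we call it the *main theorem*.

Its proof passes through linearity conditions on optimal risks and AUCs, the Sauer–Shelah lemma, VC bounds for networks, nearest-neighbor estimates and universal approximation. This suggests a question:

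> *Can the main theorem be proved directly from the definitions, with one argument serving both metrics?*

**Main Results.** We give such a proof (Theorem 5). It consists of the observation in Section 3 and Appendices A–C. For impossibility, one point of a large finite set is declared OOD and the others ID. A small sample cannot distinguish the OOD point from a fresh ID point, so the average AUC of any learner is at most about 1/2 (Lemma 1). A classifier gives a two-valued ranking function, so this covers risk as well. For learnability, we minimize the empirical risk and reject all unseen points.

**Implications and Impacts of Theory.** The shorter proof gives stronger statements.

1. The impossibility theorems for infinite feature spaces need no assumption on VC dimension (Theorems 1 and 2).
2. The main theorem needs neither its loss condition nor its separateness assumption (Theorem 5 and Proposition 2).
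3. The architecture and the rates are explicit. One hidden layer of width $|\mathcal X|$ suffices.

The other theorems of [F] on the separate space follow in a few more lines (Corollary 1).

## 2 Learning Setups

We use the model of [F].

**Domains.** Let $\mathcal X\subset\mathbb R^d$ be the feature space, $\mathcal Y=\{1,\dots,K\}$ the ID labels and $K+1$ the OOD label. A *domain* $D=(P,Q,\pi)$ consists of an ID distribution $P$ on $\mathcal X\times\mathcal Y$, an OOD distribution $Q$ on $\mathcal X$ and an OOD prior $\pi\in[0,1)$. Write $P_X$ for the feature marginal of $P$. The pair $(P,Q)$ is *separate* if $\operatorname{supp}P_X\cap\operatorname{supp}Q=\emptyset$. The *separate space* $\mathscr D^s$ consists of all domains with a separate pair.

**Function Spaces.** A hypothesis space $\mathcal H$ is a nonempty set of maps $\mathcal X\to\{1,\dots,K+1\}$. We say that $h$ *rejects* $x$ if $h(x)=K+1$, and *accepts* $x$ otherwise. A ranking space $\mathcal R$ is a nonempty set of maps $\mathcal X\to\mathbb R$.

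**Loss, Risks and AUC.** The loss $\ell\ge0$ on $\{1,\dots,K+1\}^2$ vanishes exactly on the diagonal. Let $c>0$ and $B$ be its smallest and largest off-diagonal values. Put

$$R^{\rm in}_P(h)=\mathbb E_{(x,y)\sim P}\,\ell(h(x),y),\qquad R^{\rm out}_Q(h)=\mathbb E_{z\sim Q}\,\ell(h(z),K+1),$$

and $R_D=(1-\pi)R^{\rm in}_P+\pi R^{\rm out}_Q$. With $\psi(a,b)=\mathbf 1_{a>b}+\frac12\mathbf 1_{a=b}$, put

$${\rm AUC}(r;P_X,Q)=\mathbb E_{x\sim P_X}\mathbb E_{z\sim Q}\,\psi(r(x),r(z)).$$

**Definition 1 (Learnability).** OOD detection is *learnable under risk* in $\mathscr D^s$ for $\mathcal H$ if there are a map $\mathbf A:\bigcup_{n\ge1}(\mathcal X\times\mathcal Y)^n\to\mathcal H$ and a rate $\epsilon(n)\downarrow0$ such that, for all $D\in\mathscr D^s$ and all $n$,

$$\mathbb E_{S\sim P^n}R_D(\mathbf A(S))\le\inf_{h\in\mathcal H}R_D(h)+\epsilon(n).$$

It is *learnable under AUC* for $\mathcal R$ if, in the same sense, some $\mathbf A$ with values in $\mathcal R$ satisfies

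$$\mathbb E_{S\sim P^n}{\rm AUC}(\mathbf A(S);P_X,Q)\ge\sup_{r\in\mathcal R}{\rm AUC}(r;P_X,Q)-\epsilon(n).$$

We write $X_S$ for the set of feature points in a sample $S$, and $\delta_z$ for the point mass at $z$.

## 3 Learning in Priori-unknown Spaces

The law of the sample does not depend on $\pi$. Let $\mathbf A$ be a learner under risk, and fix a separate pair $(P,Q)$ and $h\in\mathcal H$. Then $\mathbb E R_D(\mathbf A(S))\le R_D(h)+\epsilon(n)$ for every $\pi\in[0,1)$. Both sides are affine in $\pi$. Setting $\pi=0$, and then letting $\pi\to1$, gives

$$\mathbb E R^{\rm in}_P(\mathbf A(S))\le R^{\rm in}_P(h)+\epsilon(n),\qquad \mathbb E R^{\rm out}_Q(\mathbf A(S))\le R^{\rm out}_Q(h)+\epsilon(n).\tag{1}$$

This observation comes from [F, §3]. Since $h$ was arbitrary, the two inequalities may be used with different hypotheses.

## 4 Impossibility Theorems for OOD Detection

### 4.1 One Hidden Point

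Both impossibility theorems rest on the following bound, which involves no function space.

**Lemma 1.** *Let $C$ be a set of $N\ge2$ points, and let $U_z$ be uniform on $C\setminus\{z\}$. For any assignment of functions $r_S:C\to\mathbb R$ to sequences $S\in C^n$,*

$$\frac1N\sum_{z\in C}\mathbb E_{S\sim U_z^n}\,{\rm AUC}(r_S;U_z,\delta_z)\le\frac12+\frac{n+1}N.$$

### 4.2 Impossibility under Risk and AUC

The next two assumptions are those of [F].

**Assumption 1.** Every $z\in\mathcal X$ is rejected by some $h_z\in\mathcal H$.

**Assumption 2 ($\mathcal R$ is separate).** For every $z\in\mathcal X$, some $r\in\mathcal R$ satisfies $r(z)<r(x)$ for all $x\ne z$.

**Theorem 1 (Impossibility under Risk).** *If Assumption 1 holds and $\sup_{h\in\mathcal H}|\{x:h\text{ accepts }x\}|=\infty$, then OOD detection is not learnable under risk in $\mathscr D^s$ for $\mathcal H$.*

**Theorem 2 (Impossibility under AUC).** *If Assumption 2 holds and $\mathcal X$ is infinite, then OOD detection is not learnable under AUC in $\mathscr D^s$ for $\mathcal R$.*

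The corresponding theorems in [F, §§4.2–4.3] also assume finite VC dimension. Since ours do not, we never have to bound the capacity of a network.

## 5 When OOD Detection Can Be Successful

On a finite feature space, it is enough to be able to treat all unseen points as OOD.

**Condition 1.** For every sample $S$, some minimizer over $\mathcal H$ of the empirical risk $\frac1n\sum_{(x,y)\in S}\ell(h(x),y)$ rejects every point outside $X_S$.

**Condition 2.** For every nonempty $I\subsetneq\mathcal X$, some $r_I\in\mathcal R$ satisfies $r_I(x)>r_I(z)$ for all $x\in I$ and $z\notin I$.

**Theorem 3.** *If $\mathcal X$ is finite and Condition 1 holds, then OOD detection is learnable under risk in $\mathscr D^s$ for $\mathcal H$, with $\epsilon(n)=B\sqrt{K|\mathcal X|/n}$.*

**Theorem 4.** *If $\mathcal X$ is finite and Condition 2 holds, then OOD detection is learnable under AUC in $\mathscr D^s$ for $\mathcal R$, with $\epsilon(n)=|\mathcal X|/n$.*

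The rest of this section is not needed for the main theorem.

**Proposition 1.** *Let $\mathcal X$ be finite. Under Assumption 1, Condition 1 is necessary for learnability under risk in $\mathscr D^s$. Under Assumption 2, Condition 2 is necessary for learnability under AUC in $\mathscr D^s$.*

Given $h^{\rm in}:\mathcal X\to\mathcal Y$ and $h^{\rm b}:\mathcal X\to\{1,2\}$, let $h^{\rm in}\bullet h^{\rm b}$ equal $h^{\rm in}$ where $h^{\rm b}=1$, and $K+1$ elsewhere. For nonempty spaces $\mathcal H^{\rm in}$ and $\mathcal H^{\rm b}$ of such maps, $\mathcal H^{\rm in}\bullet\mathcal H^{\rm b}$ is the set of all these combinations. The loss condition of [F] is

$$\ell(y',y)\le\ell(K+1,y)\quad\text{for all }y,y'\in\mathcal Y.\tag{2}$$

**Corollary 1.** *The following hold in $\mathscr D^s$, with $\mathcal X$ finite in (i)–(iii).*

*(i) Let $K=1$, let Assumption 1 hold, and let $\mathcal H$ contain the constant $1$. Then learnability under risk holds if and only if $\mathcal H$ contains every hypothesis other than the constant $2$.*

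*(ii) If (2) holds and $\mathcal H^{\rm b}$ contains every binary map other than the constant $2$, then learnability under risk holds for $\mathcal H^{\rm in}\bullet\mathcal H^{\rm b}$.*

*(iii) For separate $\mathcal R$, learnability under AUC holds if and only if every domain in $\mathscr D^s$ admits some $r\in\mathcal R$ with AUC equal to $1$.*

*(iv) Let $\mathcal R$ be separate, and let $\{(x,x')\mapsto\mathbf 1_{r(x)>r(x')}:r\in\mathcal R\}$ have VC dimension $v<\infty$. If $|\mathcal X|\ge2v+2$, then learnability under AUC fails.*

Parts (i)–(iii) are the three theorems of [F, §5.1]. Part (iv) is the last theorem of [F, §4.3], with the threshold $(28v+14)\log(14v+7)$ lowered to $2v+2$.

## 6 Connecting Theory to Practice

### 6.1 Key Concepts Regarding Fully-connected Neural Networks

An *architecture* is a sequence of positive widths $\mathbf q=(l_1,\dots,l_g)$ with $g\ge3$, $l_1=d$ and $l_g=l$. Let $\mathcal F_{\mathbf q}$ be the set of maps $\mathcal X\to\mathbb R^l$ computed by networks with these widths and arbitrary weights and biases. The hidden layers use $\sigma(t)=\max\{t,0\}$, and the output layer is affine.

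Architectures are compared in [F] by an order $\lesssim$. We need only one case of it: $(d,N,l)\lesssim\mathbf q$ means that $\mathbf q$ has input width $d$, output width $l$, and all hidden widths at least $N$.

For $T>0$, a *score function* $E$ with threshold $\lambda$ is one of

$$E(\mathbf v)=\max_k\frac{e^{v_k/T}}{\sum_je^{v_j/T}}\quad\big(l\ge2,\ \tfrac1l<\lambda<1\big),\qquad E(\mathbf v)=T\log\sum_je^{v_j/T}\quad(\lambda>0).$$

The first is the softmax score when $T=1$ and the temperature-scaled score in general. The second is the energy score. The main theorem concerns four kinds of spaces.

- **FCNN-based hypotheses:** $\mathcal H=\{\arg\max_k f^k:f\in\mathcal F_{\mathbf q}\}$, with $l=K+1$ and ties broken by a fixed rule.
- **Score-based hypotheses:** $\mathcal H=\mathcal H^{\rm in}\bullet\mathcal H^{\rm b}$. Here $\mathcal H^{\rm in}$ is arbitrary, and $\mathcal H^{\rm b}$ consists of the binary maps that equal $1$ exactly where $E(f(x))\ge\lambda$, for $f\in\mathcal F_{\mathbf q}$.
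- **FCNN-based rankings:** $\mathcal R=\mathcal F_{\mathbf q}$, with $l=1$.
- **Score-based rankings:** $\mathcal R=E\circ\mathcal F_{\mathbf q}$.

**Lemma 2.** *If $\mathcal X$ is finite and $(d,|\mathcal X|,l)\lesssim\mathbf q$, then $\mathcal F_{\mathbf q}$ contains every map $\mathcal X\to\mathbb R^l$.*

### 6.2 Learnability of OOD Detection in the Separate Space

**Theorem 5 (Main Theorem).** *Consider FCNN-based or score-based hypothesis spaces under risk, or separate FCNN-based or score-based ranking spaces under AUC. In each case:*

> *There is an architecture $\mathbf q$ for which OOD detection is learnable in $\mathscr D^s$ **if and only if** $|\mathcal X|<\infty$.*

*Furthermore, if $\mathcal X$ is finite, every $\mathbf q$ with $(d,|\mathcal X|,l)\lesssim\mathbf q$ works, with the rates of Theorems 3 and 4. The ranking spaces of these architectures are separate.*

This contains the first two theorems of [F, §6.2], including their statements about larger architectures. The first of them assumes (2), which we do not need. The separateness assumption of the second can also be dropped.

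**Proposition 2.** *If $\mathcal X$ is infinite, OOD detection is not learnable under AUC in $\mathscr D^s$ for any FCNN-based or score-based ranking space, separate or not.*

## 7 Discussion

**Comparison of the Proofs.** The table lists what each step of the main theorem uses.

| Step | Proof in [F] | This proof |
|---|---|---|
| Impossibility, risk | Multi-linear condition, intersections of minimizer sets, Sauer–Shelah lemma, VC bounds for networks and scores | (1) and Lemma 1 |
| Impossibility, AUC | Linear condition for AUC, counting of ranking patterns, VC bounds for comparisons of scores | Lemma 1 |
| Learning on finite $\mathcal X$ | Covering and nearest-neighbor estimates, PAC learnability of finite classes, combination of two learners, a constrained ranking rule | Reject unseen points, with one elementary estimate per metric |
| Realization by networks | Tietze extension, universal approximation, embedding lemmas | A triangular matrix |

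**Understanding the Obstruction.** The proof in [F] shows that a fixed network cannot express every split into ID and OOD points. Lemma 1 shows that more expressive power would not help, because the sample does not identify the split.

The same bound applies to finite $\mathcal X$. For the spaces of Theorem 5, inequalities (3) and (4) below hold with $N=|\mathcal X|\ge2$. So for fixed $K$ and $\ell$ and wide enough networks, a small constant excess error takes $\Theta(|\mathcal X|)$ samples.

## 8 Related Work

**OOD Detection Theory.** The model and the main theorem are due to Fang et al. (2022, 2024). On a finite feature space, their nearest-neighbor detector also rejects exactly the unseen points, so in that direction our contribution is a shorter analysis.

The closest work to Lemma 1 is that of Garov and Chaudhuri (2025), who showed that impossibility need not come from limited expressive power. Their Theorem 1 is a no-free-lunch theorem for domain spaces of infinite VC dimension that are closed under shifting mass. Their Theorem 2 rules out even non-uniform learning in the separate space over $\mathbb R^d$, which we do not address. It uses domains realized by complements of single points in $[0,1]$, so the idea of hiding one point is already present there.

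Both of their theorems are stated for binary zero-one risk, with all subsets as hypotheses, so that the optimal risk is zero. The main theorem concerns a fixed and possibly very small network on an arbitrary infinite set, where the optimal risk need not be zero. Our argument needs no reduction to the realizable case, since (1) compares the learner with two different hypotheses. Stating the bound for rankings makes it a single swap and covers AUC at the same time.

**Positive-only Learning.** Rejecting every point that the sample does not force to be positive is the closure rule of Natarajan (1987). Ben-David et al. (2026) characterize proper positive-only learning in the realizable setting. Condition 1 is an agnostic, multi-class relative of their exact exterior separation condition.

**Classical Tools.** Averaging over hard instances is the usual no-free-lunch method, and the missing-mass estimate used for Theorem 4 is standard (Shalev-Shwartz and Ben-David, 2014, Theorem 5.1 and Lemma 19.2). The triangular construction in Lemma 2 is that of Zhang et al. (2017, Theorem 1). The appendices prove all of these facts in the form needed.

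## 9 Conclusions and Future Works

The dichotomy for the separate space follows from a symmetry between two unseen points and from memorization on a finite set. We have not treated the results of [F] on other domain spaces. Within the separate space, Theorem 1 and Proposition 1 leave one case under Assumption 1 undecided: $\mathcal X$ is infinite, but the hypotheses accept boundedly many points. This case does not arise for the network spaces above, and it would be interesting to characterize it.

## References

S. Ben-David, F. Mansouri, A. Mehrotra and M. Zampetakis. Surprises in proper positive-only learning. arXiv:2606.28309, 2026.

Z. Fang, Y. Li, J. Lu, J. Dong, B. Han and F. Liu. Is out-of-distribution detection learnable? In *NeurIPS*, 2022.

[F] Z. Fang, Y. Li, F. Liu, B. Han and J. Lu. On the learnability of out-of-distribution detection. *Journal of Machine Learning Research*, 25(84):1–83, 2024. arXiv:2404.04865.

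K. Garov and K. Chaudhuri. A closer look at the learnability of out-of-distribution (OOD) detection. arXiv:2501.08821, 2025.

B. K. Natarajan. On learning Boolean functions. In *STOC*, 1987.

S. Shalev-Shwartz and S. Ben-David. *Understanding Machine Learning: From Theory to Algorithms*. Cambridge University Press, 2014.

C. Zhang, S. Bengio, M. Hardt, B. Recht and O. Vinyals. Understanding deep learning requires rethinking generalization. In *ICLR*, 2017.

## Appendix A. Proofs of Lemma 1 and Theorems 1 and 2

Every distribution in the appendices has finite support, so no measurability questions arise.

**Proof of Lemma 1.** Draw the $n$ entries of $S$ and two more points $x,z$ independently and uniformly from $C$. Let

$$L=1-\psi(r_S(x),r_S(z))\in[0,1].$$

Swapping $x$ and $z$ preserves the joint law and turns $L$ into $1-L$. Hence $\mathbb EL=\frac12$.

Let $G$ be the event that $z$ differs from all the other $n+1$ points. Then

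$$\tfrac12=\mathbb EL\le\mathbb E[L\mid G]+\Pr(G^c)\le\mathbb E[L\mid G]+\tfrac{n+1}N.$$

Given $G$, the point $z$ is uniform on $C$. Given $G$ and $z$, the other points are independent with law $U_z$. So the average in the lemma equals $1-\mathbb E[L\mid G]$. ∎

**Proof of Theorem 1.** Suppose that $\mathbf A$ learns with rate $\epsilon$. Given $N\ge2$, choose $h\in\mathcal H$ and a set $C$ of $N$ points accepted by $h$. Label each $x\in C$ by $h(x)$. For $S\in C^n$, let $r_S$ be the indicator of the set accepted by the output of $\mathbf A$ on the labeled sample.

Fix $z\in C$. Take $P$ to be $U_z$ with these labels, and $Q=\delta_z$. This pair is separate, and $R^{\rm in}_P(h)=0=R^{\rm out}_Q(h_z)$. Every mistake costs at least $c$. So for $S\sim U_z^n$ and an independent $x\sim U_z$, (1) gives

$$\mathbb E[1-r_S(x)]\le\epsilon(n)/c,\qquad\mathbb E\,r_S(z)\le\epsilon(n)/c.$$

For $a,b\in\{0,1\}$ we have $\psi(a,b)=(1+a-b)/2$. Thus $\mathbb E\,{\rm AUC}(r_S;U_z,\delta_z)\ge1-\epsilon(n)/c$ for every $z$, and Lemma 1 yields

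$$\epsilon(n)\ge c\Big(\frac12-\frac{n+1}N\Big).\tag{3}$$

Letting $N\to\infty$ gives $\epsilon(n)\ge c/2$ for every $n$, a contradiction. ∎

**Proof of Theorem 2.** Suppose that $\mathbf A$ learns with rate $\epsilon$. Take any set $C$ of $N\ge2$ points, label them all $1$, and let $r_S$ be the output of $\mathbf A$. By Assumption 2, the best AUC for each pair $(U_z,\delta_z)$ is $1$. So $\mathbb E\,{\rm AUC}(r_S;U_z,\delta_z)\ge1-\epsilon(n)$ for every $z$, and Lemma 1 yields

$$\epsilon(n)\ge\frac12-\frac{n+1}N.\tag{4}$$

Letting $N\to\infty$ gives a contradiction. ∎

## Appendix B. Proofs of Theorems 3 and 4

Fix $D=(P,Q,\pi)\in\mathscr D^s$. Almost surely $X_S\subset\operatorname{supp}P_X$, and hence $Q(X_S)=0$.

**Proof of Theorem 3.** Let $\mathbf A(S)=\hat h$ be a minimizer given by Condition 1. Then $R^{\rm out}_Q(\hat h)=0$. Let $\hat P$ be the empirical distribution of $S$. For any $h\in\mathcal H$, put $\Delta(x,y)=\ell(\hat h(x),y)-\ell(h(x),y)$. Then $|\Delta|\le B$, and $\sum\hat P\Delta\le0$ by minimality, where sums run over $\mathcal X\times\mathcal Y$. Therefore

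$$R_D(\hat h)-R_D(h)\le(1-\pi)\sum P\Delta\le(1-\pi)\sum(P-\hat P)\Delta\le B\sum|P-\hat P|.$$

Each $\hat P(x,y)$ has mean $P(x,y)$ and variance at most $P(x,y)/n$. By Cauchy–Schwarz,

$$\mathbb E\sum|P-\hat P|\le\sum\sqrt{P/n}\le\sqrt{K|\mathcal X|/n}.\qquad∎$$

**Proof of Theorem 4.** Let $\mathbf A(S)=r_{X_S}$, with any output if $X_S=\mathcal X$. Every seen point is ranked strictly above every OOD point, so $1-{\rm AUC}\le P_X(\mathcal X\setminus X_S)$. With $p_x=P_X(\{x\})$, the right side has expectation

$$\sum_xp_x(1-p_x)^n\le\sum_xp_xe^{-np_x}\le|\mathcal X|/n.\qquad∎$$

## Appendix C. Proofs of Lemma 2 and Theorem 5

**Proof of Lemma 2.** Let $N=|\mathcal X|$. Choose $u\in\mathbb R^d$ orthogonal to none of the finitely many differences of distinct points of $\mathcal X$. Number the points so that $t_i=u\cdot x_i$ satisfy $t_1<\dots<t_N$, and put $t_0=t_1-1$.

In the first hidden layer, use the $N$ units $x\mapsto\sigma(u\cdot x-t_{j-1})$, $1\le j\le N$. The matrix $[\sigma(t_i-t_{j-1})]_{i,j}$ is triangular with positive diagonal, so these units span all real functions on $\mathcal X$. Their values are nonnegative, so later hidden layers can copy them unchanged. Give all spare units zero weights. Each output coordinate can then be any linear combination of the $N$ units. ∎

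**Proof of Theorem 5.** For each score function there are $\mathbf v_+,\mathbf v_-\in\mathbb R^l$ with

$$E(\mathbf v_+)\ge\lambda>E(\mathbf v_-).$$

Indeed, the first score has $E(\mathbf 0)=1/l$ and $E(t,0,\dots,0)\to1$ as $t\to\infty$. The second has $E(t,\dots,t)=t+T\log l$. For score-based rankings, use any admissible $\lambda$. For FCNN-based rankings, let $E$ be the identity, $\mathbf v_+=1$ and $\mathbf v_-=0$.

**The case that $\mathcal X$ is infinite.** Every architecture computes all constant maps. Use the first and last unit vectors as constants in the FCNN-based case, and $\mathbf v_+,\mathbf v_-$ in the score-based case. This shows that $\mathcal H$ contains a hypothesis accepting every point and one rejecting every point. So Theorem 1 rules out learnability under risk. Theorem 2 rules it out under AUC.

**The case that $\mathcal X$ is finite.** Let $(d,|\mathcal X|,l)\lesssim\mathbf q$. By Lemma 2, the FCNN-based $\mathcal H$ contains all hypotheses, and the score-based $\mathcal H^{\rm b}$ contains all binary maps. In both cases $\mathcal H$ is finite, and a hypothesis stays in $\mathcal H$ when any of its values are changed to $K+1$.

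Take an empirical risk minimizer and change it to $K+1$ outside $X_S$. Its empirical risk is unchanged, so Condition 1 holds and Theorem 3 applies.

For rankings, Lemma 2 gives a network $f$ equal to $\mathbf v_+$ on $I$ and to $\mathbf v_-$ elsewhere. Then $r_I=E\circ f$ verifies Condition 2, and Theorem 4 applies. Taking $I=\mathcal X\setminus\{z\}$ shows that $\mathcal R$ is separate. ∎

This completes the proof of the main theorem.

## Appendix D. Proofs of Proposition 1, Corollary 1 and Proposition 2

**Proof of Proposition 1.** Let $\mathbf A$ learn with rate $\epsilon$.

*Risk.* Fix a sample $S_0$ with empirical distribution $P$, and let $I=X_{S_0}$. We need a minimizer of $R^{\rm in}_P$ that rejects all $z\notin I$. Since $\mathcal H$ is finite, minimizers exist, and all other hypotheses have excess at least some $\gamma>0$. If $I=\mathcal X$, we are done.

Otherwise, apply (1) to the separate pairs $(P,\delta_z)$ with $z\notin I$. For $S\sim P^n$, the output $\mathbf A(S)$ fails to be a minimizer with probability at most $\epsilon(n)/\gamma$. By Assumption 1, it accepts a given $z\notin I$ with probability at most $\epsilon(n)/c$. For large $n$, these finitely many probabilities sum to less than $1$, so some output is as required.

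*AUC.* Let $P_X$ be uniform on a nonempty $I\subsetneq\mathcal X$, with all labels $1$, and write $r_S=\mathbf A(S)$. Fix $x\in I$ and $z\notin I$. If $r_S(x)\le r_S(z)$, then ${\rm AUC}(r_S;P_X,\delta_z)\le1-1/(2|I|)$. The best AUC is $1$ by Assumption 2, so this event has probability at most $2|I|\epsilon(n)$. For large $n$, a union bound over $(x,z)$ gives an output that can serve as $r_I$. ∎

**Proof of Corollary 1.** (i) Here the empirical risk minimizers are the hypotheses accepting all of $X_S$. So Condition 1 says that every nonempty set is the accepted set of some $h\in\mathcal H$. Apply Theorem 3 and Proposition 1.

(ii) Take an empirical risk minimizer $h^{\rm in}\bullet h^{\rm b}$. Replace $h^{\rm b}$ by the map that equals $1$ exactly on $X_S$. By (2), the empirical risk does not increase. So Condition 1 holds, and Theorem 3 applies.

(iii) Condition 2 with $I=\operatorname{supp}P_X$ gives AUC equal to $1$ on any separate domain. Conversely, a function with AUC equal to $1$ for the uniform distributions on $I$ and $\mathcal X\setminus I$ can serve as $r_I$. Apply Theorem 4 and Proposition 1.

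(iv) Suppose that learnability holds. Then $\mathcal X$ is finite by Theorem 2, and Condition 2 holds by Proposition 1. Arrange $2v+2$ distinct points into pairs $(a_i,b_i)$. For $J\subset\{1,\dots,v+1\}$, let $I=\{a_i:i\in J\}\cup\{b_i:i\notin J\}$. Then $r_I(a_i)>r_I(b_i)$ exactly when $i\in J$. So $v+1$ pairs are shattered, a contradiction. ∎

**Proof of Proposition 2.** Take $C\subset\mathcal X$ of even size $N$, with all labels $1$. Choose $u$ so that $x\mapsto u\cdot x$ is injective on $C$, and choose $M>\max_{x\in C}|u\cdot x|$. Each of $t_\pm(x)=M\pm u\cdot x$ is positive on $C$, so one unit per hidden layer can carry it to the output $(t_\pm(x),0,\dots,0)$.

For both scores, and for the identity, $E(t,0,\dots,0)$ is strictly increasing in $t>0$. Hence $\mathcal R$ contains two functions that put $C$ in opposite strict orders. If $z$ has $i$ points below it in the first order, the best AUC for $(U_z,\delta_z)$ is at least $\max\{i,N-1-i\}/(N-1)$. The average of this bound over $z$ is $(3N-2)/(4N-4)\ge\frac34$.

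By Lemma 1, any learner has $\epsilon(n)\ge\frac14-\frac{n+1}N$. Letting $N\to\infty$ gives a contradiction. ∎
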